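# Reward Over-optimization in Test-time Diffusion Alignment: An Exact Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion Alignment as Sampling (DAS) corrects reward guidance by Sequential Monte Carlo (SMC), and with infinitely many particles it samples the KL-regularized target exactly. We ask how much over-optimization remains with $N$ particles. We answer for continuous-time DAS when the KL coefficient $\alpha$ tends to zero and the reward has a single nondegenerate maximum. For an isotropic maximum in dimension $d$, DAS exceeds the target's expected reward by $\kappa\alpha d/4+o(\alpha)$. The coefficient $\kappa\in(0,1]$ depends on neither the pre-trained model nor the fixed tempering schedule. If $d\to\infty$ and $(\log N)/d\to\rho>0$, then $\kappa$ converges to the root of
$$\frac{1-\kappa^2}{4\kappa}+\frac12\log\kappa=\rho .$$
In fixed dimension, for any Hessian, the corresponding coefficient decays like $1/\log N$, with a Dirichlet eigenvalue as its constant.

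## 1 Introduction

Aligning a diffusion model $p_{\rm pre}$ with a reward $r$ is commonly posed as sampling from $p_{\rm tar}\propto p_{\rm pre}e^{r/\alpha}$. The coefficient $\alpha$ sets how much diversity is given up for reward. A sampler whose output has more reward than $p_{\rm tar}$ has overridden that choice, and we say that it *over-optimizes*.

Kim, Kim and Park (2025) designed DAS to avoid over-optimization. It combines tempered Tweedie estimates, a gradient proposal and SSP resampling. They prove that it is exact as $N\to\infty$, and they mostly run it with 4 to 16 particles. Their theory does not give the sign or the size of the bias at finite $N$.

We determine both as $\alpha\to0$. In this regime a single guided particle has half the variance of the target, and resampling must restore the other half. It does so through rare low-reward lineages, which a finite population cuts off.

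This paper contributes:

- A limit theorem showing that DAS over-optimizes for every $N$, by an amount that depends only on $N$ and the reward's Hessian.
- The exact scaling law in high dimension, with an explicit bound for every $N$ and $d$.
- The sharp $1/\log N$ rate in fixed dimension.

## 2 Related Work

### 2.1 Guidance and SMC for Diffusion Models

Untempered DAS is the twisted diffusion sampler of Wu et al. (2023). Strasman et al. (2026) prove $N^{-1/2}$ bounds for such samplers, with problem-dependent constants. Zhu and Lu (2026) and Golowich et al. (2026) give upper bounds under Bellman-error or coverage conditions, and lower bounds on constructed instances. Zhu et al. (2026) exhibit a bias of order $n/N$ after $n$ multinomial resampling steps. We compute the bias itself, on a whole class of smooth problems.

The closest question is that of Dandapanthula and Boffi (2026). They show that plug-in guidance over-concentrates Gaussian targets, and that $k$ inner samples move its output by only $O(\sqrt{\log k})$. Their inner samples estimate a drift, and there is no SMC correction.

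### 2.2 Finite Populations under Selection

Our bias is a form of the population control bias of diffusion Monte Carlo, whose sign is classical (Hetherington, 1984). It is $O(1/N)$ for bounded potentials with a spectral gap (Rousset, 2006). Nemec (2010) argued that its cost is exponential in system size.

The cutoff picture comes from Tsimring, Levine and Kessler (1996), who predicted a $(\log N)^{1/3}$ speed of adaptation, and from Brunet and Derrida (1997). Bérard and Gouéré (2010) proved the Brunet–Derrida correction for rank-based selection. A Dirichlet ground state also appears in the Brownian bees model (Berestycki et al., 2022). These results do not cover DAS, which selects relative to the population mean and has a confining drift. Our high-dimensional proof adapts sub- and supersolutions from Hamilton–Jacobi theory (Evans and Souganidis, 1989).

## 3 Over-optimization of DAS

This section defines the sampler, identifies the source of its bias and states the results. The proofs are in Appendix A.

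### 3.1 Problem Setup: DAS in Continuous Time

Let $p_t=p_{\rm pre}*\mathcal N(0,tI)$ on $\mathbb R^d$. Sampling runs from $t=T$ down to $t=0$. Write $\hat x_t(x)=x+t\nabla\log p_t(x)$ for Tweedie's estimate and $\Sigma_t=\nabla\hat x_t$. For a tempering schedule $\lambda_t$, the intermediate targets are
$$\pi_t\propto p_te^{-U_t},\qquad U_t=-\lambda_t\,r(\hat x_t)/\alpha .$$

Each particle has unit Brownian noise and drift $\nabla\log p_t-\nabla U_t$. Let $\mathcal A=-\partial_t+\frac12\Delta+\nabla\log p_t\cdot\nabla$. A particle's log-weight grows at rate $V_t=e^{U_t}\mathcal Ae^{-U_t}$. Tweedie's estimate is a martingale, so $\mathcal A\hat x_t=0$ and
$$V_t=\frac{\lambda_t^2}{2\alpha^2}|\Sigma_t\nabla r|^2+\frac{\lambda_t}{2\alpha}\operatorname{tr}(\Sigma_t^2\nabla^2r)-\frac{\lambda_t'}{\alpha}\,r, \tag{1}$$
with $r$ and its derivatives evaluated at $\hat x_t$.

Let $V_i$ be this rate for particle $i$. A bar denotes the average over particles. Particle $i$ is replaced by a copy of particle $j$ at rate
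$$q_{ij}=\frac{(\bar V-V_i)_+(V_j-\bar V)_+}{\sum_l(V_l-\bar V)_+},\qquad 0/0=0. \tag{2}$$
These are the limiting rates of SSP resampling in mean-partition order (Chopin et al., 2022, Proposition 13). The output is a uniformly chosen particle at $t=0$.

We take this process as the definition of continuous-time DAS. It corresponds to sending the step size to zero, and then the time between resampling steps.

**Assumption (a).** $p_{\rm pre}$ has a smooth positive density, and $\nabla^2\log p_t(x)$ and $\nabla\log p_t(0)$ are bounded uniformly in $t$ and $x$.

**Assumption (b).** $r$ is $C^2$ with bounded Hessian, and $c|x-x^*|^2\le r(x^*)-r(x)\le C|\nabla r(x)|^2$ for some $x^*$ and $c,C>0$. We put $H=-\nabla^2r(x^*)\succ0$.

**Assumption (c).** $\lambda$ is Lipschitz, nonincreasing, positive on $[0,T)$ and independent of $\alpha$, with $\lambda_0=1$. The initial particles have second moments bounded uniformly in $\alpha$.

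Gaussian mixtures with a common covariance satisfy (a). Strongly concave $C^2$ rewards with bounded Hessian satisfy (b).

### 3.2 Limitations of the Gradient Proposal

Put $y=(x-x^*)/\sqrt\alpha$ and measure time in units of $\alpha$. As $\alpha\to0$, the target becomes $\mathcal N(0,H^{-1})$. The particles follow the *limit system*
$$dY_i=-HY_i\,ds+dB_i,\qquad V(y)=\tfrac12\big(|Hy|^2-\operatorname{tr}H\big), \tag{3}$$
with replacements given by (2).

The proposal alone has stationary law $\mathcal N(0,H^{-1}/2)$, which is too narrow. The weights compensate by favoring particles far from the maximum. The question is how much of this compensation $N$ particles achieve.

### 3.3 Scaling Laws

**Proposition 1 (Universal Over-optimization).** *Under (a)–(c), for every $N$ there is $\kappa_N(H)>0$ such that*
$$\lim_{\alpha\to0}\frac{\mathbb E_{\rm DAS}|\nabla r|^2}{\mathbb E_{\rm tar}|\nabla r|^2}=1-\frac{\kappa_N(H)}2 .$$
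*This number does not depend on $p_{\rm pre}$, on $\lambda$ or on the scale of $H$, and $\kappa_1(H)=1$. When $H$ is a multiple of $I_d$ we call it $\kappa_{N,d}$, and then*
$$\mathbb E_{\rm DAS}[r]-\mathbb E_{\rm tar}[r]=\tfrac14\kappa_{N,d}\,\alpha d+o(\alpha).$$

Thus $\kappa$ is the fraction of pure guidance's over-optimization that survives the SMC correction.

**Proposition 2 (Finite Budgets).** *For all $N$ and $d$, the number $\kappa=\kappa_{N,d}$ satisfies $\kappa\le1$ and*
$$\frac{(1-\kappa)^3}{\kappa}\le\frac{64\log N}{d}.$$

Our main result gives the exact curve. Define
$$I(k)=\frac{1-k^2}{4k}+\frac12\log k,\qquad 0<k\le1 .$$
Since $I'(k)=-(1-k)^2/(4k^2)$, this function decreases from $\infty$ to $0$.

**Proposition 3 (Exact Scaling Law).** *If $d\to\infty$ and $(\log N)/d\to\rho\in(0,\infty)$, then $\kappa_{N,d}\to I^{-1}(\rho)$.*

Equivalently, the limit is $e^{-\tau}$, where $\sinh\tau-\tau=2\rho$.

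**Proposition 4 (Fixed Dimension).** *Let $\nu_H$ be the principal Dirichlet eigenvalue of $-\frac12\Delta$ on $\{y:\frac12y^\top Hy<1\}$. Then*
$$\lim_{N\to\infty}\kappa_N(H)\log N=\frac{4\nu_H}{\operatorname{tr}H}.$$
*In particular, $\kappa_{N,d}\sim j^2/(d\log N)$, where $j$ is the first positive zero of the Bessel function of order $d/2-1$.*

## 4 Consequences

**Cost of removing the bias.** Proposition 3 gives the following budgets.

| Remaining fraction $\kappa$ | 0.9 | 0.75 | 0.5 | 0.25 | 0.1 |
|---|---|---|---|---|---|
| $(\log N)/d$ | $9.8\times10^{-5}$ | 0.0020 | 0.028 | 0.24 | 1.32 |

For small $\rho$ we have $1-\kappa\sim(12\rho)^{1/3}$, which agrees with the Tsimring–Levine–Kessler scaling. For large $\rho$ we have $\kappa\sim1/(4\rho)$. With $N=16$ and the Stable Diffusion latent dimension $d=16384$, Proposition 2 gives $\kappa\ge0.79$.

**Halving the guidance.** The proof of Proposition 1 shows that one particle run with coefficient $2\alpha$ approaches $p_{\rm tar}$ in total variation. In this unimodal regime, that is more accurate than DAS with coefficient $\alpha$ and any fixed $N$. A halved reward drift also appears in the reward-tilted sampler of Skreta et al. (2025).

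**Scope.** We send $\alpha\to0$ first, so there is no conflict with the asymptotic exactness proved by Kim et al. We do not cover coarse time steps, ESS-triggered resampling, or schedules that depend on $\alpha$, such as the damping of Dandapanthula and Boffi. In the image experiments of Kim et al., the target reward rises with $N$, so our limit does not describe those runs.

## 5 Conclusions

At small $\alpha$, DAS over-optimizes with any finite number of particles, and no fixed tempering schedule changes the leading term. For an isotropic maximum in high dimension, reducing the bias to a fraction $\kappa$ takes $e^{dI(\kappa)+o(d)}$ particles. The high-dimensional law for anisotropic Hessians remains open.

## A Proofs

### A.1 Lemmas on the Limit System

Let $\mathcal L$ be the generator of (3). Put $L=\frac12\Delta-Hy\cdot\nabla$ and $U=\frac12y^\top Hy$. By (2),
$$\sum_iq_{ij}=(V_j-\bar V)_+,\qquad \sum_jq_{ij}=(\bar V-V_i)_+ .$$
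These sums and the product rule give
$$\mathcal L\sum_if(y_i)=\sum_i(L+V-\bar V)f(y_i),\qquad (L+V)(ue^U)=\tfrac12e^U\Delta u. \tag{4}$$

**Lemma 1.** *The limit system has a unique stationary law $\mu$, which has all moments. The system converges to $\mu$ in total variation, uniformly over bounded sets of initial states.*

*Proof.* Let $F=\frac1N\sum_ie^{U(y_i)}$. By (4), $\mathcal LF=-\bar VF\le C-F$, because $\bar V\to\infty$ at infinity. Hence there is no explosion, and the time-one kernel satisfies $PF\le e^{-1}F+C$.

Replacement rates are bounded on a ball. So $P$ dominates a multiple of the Ornstein–Uhlenbeck kernel killed outside that ball, which has a positive continuous density. Thus the laws $P(y,\cdot)$ have a common nonzero minorant on each sublevel set of $F$.

Under these two conditions, Harris' theorem (Hairer and Mattingly, 2011) gives a unique invariant law, with $\mu(F)<\infty$ and $\|P^n(y,\cdot)-\mu\|_{\rm TV}\le C\gamma^nF(y)$ for some $\gamma<1$. ∎

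Expectations for the limit system are taken under $\mu$, which is exchangeable by uniqueness. We have $\mathbb E\mathcal L\Psi=0$ whenever $\Psi$ and its first two derivatives grow polynomially. Define
$$\Lambda=-\mathbb E\bar V\le\tfrac12\operatorname{tr}H,\qquad \kappa_N(H)=4\Lambda/\operatorname{tr}H .$$
Rescaling space and time shows that $\kappa_N(H)$ does not depend on the scale of $H$.

Let $g(v)=v-\log(1+v)\ge0$. We will use $g(v)\le v^2$ for $v\ge-\frac12$, and $g(v)\le v/3$ for $0\le v\le1$.

**Lemma 2 (Balance).** *Let $f>0$ be $C^2$, with $\log f$ and its first two derivatives of polynomial growth. Put $\omega_i=f(Y_i)/\sum_jf(Y_j)$ and*
$$D=\tfrac12\sum_i\omega_i^2|\nabla\log f(Y_i)|^2+R,\qquad R=\sum_{i,j}q_{ij}\,g(\omega_j-\omega_i).$$
*Then*
$$\mathcal L\log\sum_if(Y_i)=\sum_i\omega_i\frac{(L+V)f}{f}(Y_i)-\bar V-D, \tag{5}$$
$$\Lambda=-\mathbb E\sum_i\omega_i\frac{(L+V)f}{f}(Y_i)+\mathbb ED. \tag{6}$$

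*Proof.* The diffusion of particle $i$ contributes $\omega_iLf/f-\frac12\omega_i^2|\nabla\log f|^2$. Replacing $i$ by $j$ adds $\log(1+\omega_j-\omega_i)$. Also
$$\sum_{i,j}q_{ij}(\omega_j-\omega_i)=\sum_i\omega_i(V_i-\bar V).$$
This proves (5), and taking expectations gives (6). ∎

Write $U_i=U(Y_i)$, $M=\max_iU_i$ and $\omega_*=\max_i\omega_i$. For $f=e^{cU}$ with $c\in[0,1]$, denote the quantities of Lemma 2 by $\omega^c,D_c,R_c$, and put $a=1-c$. Then (4) and (6) give
$$\Lambda=\frac a2\operatorname{tr}H-\frac{a^2}2\,\mathbb E\sum_i\omega_i^c|HY_i|^2+\mathbb ED_c. \tag{7}$$
In particular $\Lambda=\mathbb ED_1\ge0$. Equality would force all $Y_i=0$ almost surely, and then $\Lambda=\frac12\operatorname{tr}H$, a contradiction. Hence $\Lambda>0$.

Set
$$m(c)=\mathbb E\sum_i\omega_i^cU_i,\qquad J_c=\sum_i(\omega_i^c)^2U_i,\qquad A_c=\log\frac1N\sum_ie^{cU_i}\ge0 .$$
The derivative $\partial_cJ_c$ is twice the $\omega^c$-covariance of $\omega_i^cU_i$ and $U_i$. Both increase with $U_i$, so $J_c$ is nondecreasing in $c$. Moreover,
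$$cM\le\log N+A_c,\qquad \mathbb EA_c=\int_0^cm. \tag{8}$$

### A.2 Proof of Proposition 1

Take $x^*=0$ and $r(0)=0$. Constants may depend on $N$ but not on $\alpha$. Drifts are taken in the direction of sampling.

DAS does not explode. Indeed, $\Psi=\log\sum_ie^{|X_i|^2}$ has upward jumps of at most $\log2$. For fixed $\alpha$, its diffusion drift and the total jump rate are $O(1+\Psi)$.

**Step 1: a crude bound.** Let $F=\frac1N\sum_ie^{U_t(X_i)}$ and $\Phi=\log F$. We have
$$(\mathcal A-\nabla U_t\cdot\nabla+V_t)f=e^{U_t}\mathcal A(e^{-U_t}f),$$
so $F$ has drift $-\bar VF$. By concavity, (1) and Jensen's inequality, the drift of $\Phi$ is at most
$$-\bar V\le C\lambda_t/\alpha+(|\lambda_t'|/\lambda_t)\,\Phi .$$
Hence $\Phi/\lambda_t$ has drift at most $C/\alpha$. This quantity extends smoothly to $\lambda=0$ and is at most $\max_i|r(\hat x_t(X_i))|/\alpha$. Therefore $\mathbb E\Phi\le C/\alpha$ at all times.

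**Step 2: tightness.** Choose $t_0>0$ so that $\lambda_t\ge\frac12$ and $\Sigma_t\succeq\frac12I$ on $[0,t_0]$. On this interval, for small $\alpha$, (1) and (b) give $\alpha V_t\ge cU_t-C$. After changing $c$, this gives $\alpha\bar V\ge c\Phi-C$.

For $K\ge1$ put $\Xi=\log(1+F/K)$. By concavity, its drift is at most
$$\frac1\alpha\cdot\frac F{K+F}\,(C-c\log F)\le\frac1\alpha\Big(\frac{C'}K-c'\Xi\Big).$$
For large $F$ this inequality follows from $\frac F{K+F}\log F\ge\Xi/4$, valid for $F\ge e$. For bounded $F$, both $F/(K+F)$ and $\Xi$ are $O(1/K)$.

Gronwall's inequality and Step 1 now give
$$\limsup_{\alpha\to0}\ \sup_{t\le t_0/2}\mathbb E(\Phi_t-\log K)_+\le C/K .$$
Fix $S$. For $t\le S\alpha$ and small $\alpha$, Assumptions (a) and (b) give $|X_i|^2/\alpha\le C(1+\Phi_t)$, with $C$ independent of $S$. So as $\alpha\to0$, the rescaled population at $t=S\alpha$ is tight, with bounds independent of $S$. At $t=0$ the variables $|X_i|^2/\alpha$ are uniformly integrable.

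**Step 3: the limit.** On $t\le S\alpha$, the rescaled drift converges to $-Hy$, and $\alpha V_t(\sqrt\alpha y)\to V(y)$. Both limits are locally uniform. The rates (2) are continuous and homogeneous in $(V_i)$, so the rescaled rates converge locally uniformly too.

Stop both systems when they leave a large ball. Girsanov's theorem for the drifts and a coupling of the jump clocks show that the stopped laws converge in total variation, uniformly over bounded initial states. Now enlarge the ball, let $S\to\infty$, and use Step 2 and Lemma 1. The rescaled final population converges to $\mu$ in total variation, and its second moments converge. Hence
$$\mathbb E_{\rm DAS}|\nabla r|^2/\alpha\to\operatorname{tr}H-2\Lambda,\qquad -\mathbb E_{\rm DAS}[r]/\alpha\to\mathbb E\bar U .$$
By Laplace's method, the corresponding limits for $p_{\rm tar}$ are $\operatorname{tr}H$ and $d/2$. For isotropic $H$ we have $\mathbb E\bar U=d/2-\kappa d/4$. For $N=1$ we have $\mu=\mathcal N(0,H^{-1}/2)$, so $\kappa=1$. ∎

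### A.3 Proof of Proposition 2

Let $H=I$, so that $V=U-d/2$. Put $\theta=1-\kappa$ and $\delta(c)=m(c)-m(0)\ge0$. Then $\Lambda=\kappa d/4$ and $m(0)=(1+\theta)d/4$. Since $D_c=c^2J_c+R_c$, equation (7) rearranges to
$$a^2\delta(c)+c^2(\Lambda-\mathbb EJ_c)=\tfrac12acd\theta+\mathbb ER_c .$$

Every replacement increases $U_i$, so $0\le\omega_j^c-\omega_i^c\le1$ whenever $q_{ij}>0$. Hence $\mathbb ER_c\le\delta(c)/3$. Also $\Lambda=\mathbb ED_1\ge\mathbb EJ_1\ge\mathbb EJ_c$. Therefore
$$(a^2-\tfrac13)\,\delta(c)\le\tfrac12acd\theta .$$
For $0<c\le\frac14$ this gives $\theta\ge0$ and $\delta(c)\le2cd\theta$. By (8),
$$\mathbb EM\le\frac{\log N}c+\frac{(1+\theta)d}4+cd\theta. \tag{9}$$

Next use (7) with $a=\kappa$. Since $D_c\ge0$ and $m(c)\le\mathbb EM$, we get $\mathbb EM\ge d/(4\kappa)$. If $\theta>0$, compare this with (9) at $c=\theta/8$:
$$\frac{\theta^2}{4\kappa}\le\frac{8\log N}{d\theta}+\frac{\theta^2}8 .$$
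As $\kappa\le1$, the claim follows. It is trivial if $\theta=0$. ∎

### A.4 Proof of Proposition 3

Here $H=I$, the process is stationary, $d\to\infty$ and $(\log N)/d\to\rho$. Let $k_*=I^{-1}(\rho)$. "Whp" means with probability tending to one.

Put $z_i=U_i/d$, $z_*=M/d$ and $G_s=\int_0^s(\bar z-\frac12)$. Then $\mathbb EG_s=-\kappa s/4$, and (9) gives $\mathbb Ez_*=O(1)$.

#### A.4.1 Lemmas

**Lemma 3.** *(i) $\bar z\ge\frac14-o_P(1)$. (ii) The $\lceil\sqrt d\rceil$-th largest $z_i$ is $z_*-o_P(1)$.*

*Proof.* (i) Between jumps, $\bar z$ has drift $\frac12-2\bar z$ and quadratic variation rate $2\bar z/(Nd)$. Its jumps are upward. For $v=(\frac14-\bar z)_+$, stationarity of $v^3$ gives $0\le\mathbb E[-6v^3+6v\bar z/(Nd)]$. So $\mathbb Ev^3\le1/(Nd)$.

(ii) Let $K\le N/2$, and let $W$ be the gap between $M$ and the $K$-th largest $U_i$. Then $M-\bar U\ge W/2$. Consider
$$\Psi_\gamma=\gamma^{-1}\log\sum_{|B|=K}\exp\Big(\gamma\sum_{i\in B}U_i\Big).$$
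This is convex and nondecreasing in $(U_i)$, and its partial derivatives sum to $K$. So its diffusion drift is at least $-2KM$.

As $\gamma\to\infty$, $\Psi_\gamma$ converges uniformly to the sum of the $K$ largest $U_i$. No jump decreases that sum. The top particle is copied at rate $M-\bar U\ge W/2$, and each copy raises the sum by at least $W/2$. Stationarity gives $\mathbb EW^2\le8K\,\mathbb EM$. For $K=\lceil\sqrt d\rceil$ this is $O(d^{3/2})$. ∎

Call a function $\varphi(s,z)$ on $[0,S]\times[0,\infty)$ *admissible* if:

- it is $C^1$ and independent of $d$, with $0\le\partial_z\varphi\le2$;
- $\partial_s\varphi$ and $\partial_z^2\varphi$ are bounded;
- $\partial_z^2\varphi$ is continuous except at finitely many values of $z$.

Define
$$\Theta^\varphi_s=\frac1d\log\sum_ie^{d\varphi(s,z_i)},\qquad h(z,c)=(1-c)^2z-\frac{1-c}2,\qquad \mathcal H\varphi=\partial_s\varphi+h(z,\partial_z\varphi).$$
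The jumps of $\Theta^\varphi$ lie in $[0,(\log2)/d]$.

**Lemma 4 (Comparison).** *Fix $S,\varepsilon>0$, $k\in[0,1]$, and $b\in(0,\infty]$ such that $z_*\le b$ whp. Let $\varphi,\psi$ be admissible, and put $\Gamma=\Theta^\psi-\Theta^\varphi$. The following hold uniformly over subintervals of $[0,S]$.*

*(i) Suppose $\mathcal H\psi\le-k/4$ wherever $z\le b$ and $\psi-\varphi>2\varepsilon$. On intervals where $\Gamma\ge3\varepsilon$, the process $\Theta^\psi_s+G_s+ks/4$ increases by at most $o_P(1)$.*

*(ii) Suppose $\mathcal H\varphi\ge-k/4$ everywhere. Let $E_s$ be jointly measurable events such that $\omega_*1_{E_s}\to0$ in probability for each $s$, where the weights are those of $e^{d\varphi}$. On intervals where $E_s$ holds, the process $\Theta^\varphi_s+G_s+ks/4$ decreases by at most $o_P(1)$.*

*Proof.* For $f=e^{d\varphi}$, equation (4) gives
$$(\partial_s+L+V)f/f=d\,\mathcal H\varphi+z\,\partial_z^2\varphi .$$
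Since $f$ is nondecreasing in $z$, we have $0\le D\le5\omega_*M$. The martingale part of $\Theta^\varphi$ has predictable quadratic variation rate at most $9z_*/d$. By Itô's formula, (5) and Doob's inequality,
$$\big[\Theta^\varphi+G\big]_{s_1}^{s_2}=\int_{s_1}^{s_2}\Big(\sum_i\omega_i\mathcal H\varphi(z_i)-\frac Dd\Big)ds+o_P(1), \tag{10}$$
uniformly in $s_1,s_2$.

For $\varphi=z$ we have $\mathcal H\varphi=0$ and $z_*\le\Theta^\varphi\le z_*+(\log N)/d$. Also $G_s\ge-s/2$. So (10) gives $\sup_{[0,S]}z_*=O_P(1)$.

(i) When $\Gamma\ge3\varepsilon$, the particles with $\psi-\varphi\le2\varepsilon$ have total $\psi$-weight at most $e^{-\varepsilon d}$. The integrand in (10) for $\psi$ is then at most
$$-k/4+C(1+z_*)\big(e^{-\varepsilon d}+1\{z_*>b\}\big).$$
By stationarity and the bound on $\sup z_*$, the second term integrates to $o_P(1)$ over $[0,S]$.

(ii) The total loss is at most $5\sup z_*\int_0^S\omega_*1_{E_s}\,ds=o_P(1)$. ∎

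#### A.4.2 Test Functions

For $k\in[0,1)$ put $\beta_k=\frac12-\frac k4$ and $b_k=\frac1{4k}$, with $b_0=\infty$. Define $P_k=0$ on $[0,\beta_k]$, and extend it continuously by
$$P_k'(z)=1-\frac{1+\sqrt{1-4kz}}{4z},\qquad \beta_k\le z\le b_k .$$
This slope increases from $0$ to $1-k$ and solves $h(z,P_k')=-k/4$. On $[0,\beta_k]$ we have $h(z,0)=z-\frac12\le-k/4$. Hence
$$\mathcal HP_k\le-k/4\quad\text{on }[0,b_k]. \tag{11}$$
With $a=1-P_k'(z)$ we have $z=\frac1{2a}-\frac k{4a^2}$. For $k>0$, integration by parts gives
$$P_k(b_k)=\int_k^1\Big(b_k-\frac1{2a}+\frac k{4a^2}\Big)da=I(k).$$

Given $\varepsilon>0$, let $\chi$ be smooth and concave, with $\chi'=1$ on $(-\infty,0]$ and $\chi=0$ on $[\varepsilon,\infty)$. Then $\min(v-\varepsilon,0)\le\chi(v)\le0$.

Let $\xi_s\in[\beta_k,b_k]$ solve $\dot\xi=-\frac12\sqrt{1-4k\xi}$. For $k>0$, the constant $\xi=b_k$ is one solution. We claim that
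$$\varphi(s,z)=P_k(\xi_s)+\chi(z-\xi_s)\quad\text{satisfies}\quad\mathcal H\varphi\ge-k/4. \tag{12}$$
Put $c=\chi'(z-\xi)$. Either $z\ge\xi$ or $c=1$, so $h(z,c)\ge h(\xi,c)$. The convex function $c\mapsto h(\xi,c)-c\dot\xi$ is minimized at $c=P_k'(\xi)$, where it equals $-k/4-P_k'(\xi)\dot\xi$. This proves (12).

#### A.4.3 Lower Bound on $\kappa$

The idea is that a particle too far out would have more than $N$ relatives closer in.

**Step 1.** Suppose that $0<k<1$, $\beta_k<b<b_k$ and $z_*\le b$ whp, or that $k=0$ and $b=\infty$. Let $P$ equal $P_k$ on $[0,b]$ and continue along its tangent beyond $b$. We show that
$$P(z_*)\le\rho+o_P(1). \tag{13}$$

Start $\xi$ at $\xi_0=b$, or at a large constant if $k=0$. It reaches $\beta_k$ at a finite time $S$. Take $\varphi$ from (12) and $\psi=P(z)+\chi(z-\xi_s)$. Then
$$\psi-\varphi=P(z)-P(\xi_s)\le(z-\xi_s)_+ .$$
Where this exceeds $2\varepsilon$, the term $\chi$ vanishes locally. So Lemma 4(i) applies by (11).

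On $E_s=\{\Gamma_s\ge3\varepsilon\}$ we have $z_*\ge\xi_s+3\varepsilon$. By Lemma 3(ii), outside an event of vanishing probability, at least $\sqrt d$ particles then lie above $\xi_s+\varepsilon$. There $\varphi$ is maximal, so $\omega_*\le d^{-1/2}$. Thus Lemma 4(ii) applies as well.

Subtracting the two bounds, $\Gamma$ increases by at most $o_P(1)$ on any interval where $\Gamma\ge3\varepsilon$. If $z_*\le\xi_0$ initially, then $\Gamma_0\le0$, and so $\Gamma_S\le3\varepsilon+o_P(1)$.

At time $S$ we have $\varphi\le0$, so $\Theta^\varphi_S\le(\log N)/d$. Also $\Theta^\psi_S\ge P(z_*)$, unless $z_*<\beta_k+\varepsilon$, in which case $P(z_*)\le\varepsilon$. Stationarity and $\varepsilon\to0$ give (13). For $k=0$ we also let $\xi_0\to\infty$, using $\mathbb Ez_*=O(1)$.

**Step 2.** Let $\bar b=\inf\{b:z_*\le b\text{ whp}\}$. It is finite by (13) with $k=0$, since $P_0(z)\to\infty$ as $z\to\infty$.

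Suppose $\bar b>b_{k_*}$, and write $\bar b=b_{\bar k}$ with $\bar k<k_*$. As $k\uparrow\bar k$, we have $P_k(\bar b)\to I(\bar k)>\rho$. So $P_k(b')>\rho$ for some $0<k<\bar k$ and $b'<\bar b$. Apply (13) with this $k$ and any $b\in(\bar b,b_k)$. It gives $z_*\le b'$ whp, a contradiction. Hence $z_*\le b_{k_*}+o_P(1)$.

**Step 3.** Choose a smooth $\varphi(z)$ with slope in $[0,1]$, equal to $1-k_*$ on $[0,b_{k_*}+1]$ and to $1$ beyond $b_{k_*}+2$. Then $\mathcal H\varphi$ is bounded. By Step 2, whp every particle satisfies
$$\mathcal H\varphi(z_i)=k_*^2z_i-k_*/2\le-k_*/4+o_P(1).$$
Equation (6) with $f=e^{d\varphi}$ and $D\ge0$ gives $\liminf\kappa\ge k_*$.

#### A.4.4 Upper Bound on $\kappa$

Fix $k_1\in(k_*,1)$. Put $\eta=\rho-I(k_1)>0$ and $\varepsilon=\min(\eta,1)/20$. Let $n(b)=\Theta^{\chi(\cdot-b)}$. It is 1-Lipschitz in $b$ and at most $(\log N)/d$, and its weights satisfy $\omega_*\le e^{-dn(b)}$.

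Suppose $n(b_l)\ge\eta/4$ whp. Then Lemma 4(ii), with (12) at the constant level $b_l$, gives for each $S$
$$G_S+lS/4\ge-\rho-o_P(1). \tag{14}$$
Call $b$ *occupied* if $n(b)\ge\eta/2$ whp. We show by induction that $b_{k_1}$ is occupied.

**Base case.** By Lemma 3(i), whp a fraction at least $\varepsilon/(2z_*)$ of the particles lies above $\frac14-\varepsilon$. So $n(\frac14)\ge\rho-2\varepsilon-o_P(1)$, and $\frac14$ is occupied.

**Inductive step.** Let $b\ge\frac14$ be occupied, and let $b<b_k\le\min(b+\varepsilon,b_{k_1})$. Define $l<k$ by $b_l=b_k+\varepsilon$. Then $n(b_l)\ge\eta/2-2\varepsilon\ge\eta/4$ whp, so (14) holds.

Take $\varphi=I(k)+\chi(z-b_k)$. Let $\psi(z)$ be admissible, equal to $P_k$ on $[0,b_k-\varepsilon]$, with $0\le\psi\le I(k)$. For $z\ge b_k-\varepsilon$ we have $\psi-\varphi\le2\varepsilon$. So by (11), Lemma 4(i) applies with no restriction on $z_*$.

If $\Gamma\ge3\varepsilon$ throughout $[0,S]$, that lemma gives
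$$G_S+kS/4\le I(k)+o_P(1)\le\rho+o_P(1).$$
This contradicts (14) once $(k-l)S/4>2\rho$. For such $S$, whp $\Gamma<3\varepsilon$ at some time in $[0,S]$.

On $E_s=\{\Gamma_s\le5\varepsilon\}$ we have, for large $d$,
$$n(b_k)=\Theta^\psi-\Gamma-I(k)\ge(\log N)/d-5\varepsilon-I(k_1)\ge\eta/2 .$$
So Lemma 4(ii) applies with these events. By both parts of the lemma, whp $\Gamma$ never crosses $[3\varepsilon,5\varepsilon]$ upward. Thus $E_S$ holds whp, and $b_k$ is occupied by stationarity.

**Conclusion.** After finitely many steps $b_{k_1}$ is occupied, so (14) holds with $l=k_1$. Since $G_S\ge-S/2$, we may take expectations and obtain $\limsup\kappa\le k_1+4\rho/S$. Let $S\to\infty$ and $k_1\downarrow k_*$. ∎

### A.5 Proof of Proposition 4

Normalize $\|H\|=1$, and let $\sigma$ be the smallest eigenvalue of $H$. Then $\sigma U\le\frac12|Hy|^2\le U$. Fix a small $\varepsilon>0$. Constants may depend on $H$ and $\varepsilon$, but not on $N$. We must show that $\Lambda\log N\to\nu_H$.

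**Step 1: the extent of the population.** Let $v^c=\omega_j^c-\omega_i^c$ for $i\ne j$. We claim that
$$g(v^c)\le g(v^1)+8\big((\omega_i^c)^2+(\omega_j^c)^2\big).$$
If $\omega_i^c\le\frac12$, this follows from $g(v)\le v^2$. Otherwise $i$ is the top particle, so $\omega_i^1\ge\omega_i^c$ and
$$1+v^1\le2(1-\omega_i^1)\le2(1+v^c).$$
Then $g(v^c)\le-\log(1+v^c)\le g(v^1)+2$, which proves the claim.

Sum the claim against $q_{ij}$. Using $|V_i-\bar V|\le U_i+\bar U$ and Chebyshev's sum inequality,
$$R_c\le R_1+8\sum_i(\omega_i^c)^2(U_i+\bar U)\le R_1+16J_c .$$
Hence $D_c\le R_1+17J_1\le17D_1/\sigma$. Since $\mathbb ED_1=\Lambda\le\frac12\operatorname{tr}H$, equation (7) gives $m(c)\le C/(1-c)^2$.

Choose $c<1$ with $c(1+\varepsilon)>1$. By (8) and Markov's inequality,
$$\mathbb P\big(M>(1+\varepsilon)\log N\big)\to0. \tag{15}$$

**Step 2: lower bound.** Let $u$ be smooth, positive and constant outside $\{U<1\}$. Choose it equal to the Dirichlet ground state on a neighborhood of $\{U\le1-\varepsilon\}$. Put $\ell=\frac{1+\varepsilon}{1-\varepsilon}\log N$ and $f=u(y/\sqrt\ell)\,e^U$.

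By (4), $-(L+V)f/f$ equals $\nu_H/\ell$ on $\{U\le(1+\varepsilon)\log N\}$, and is at least $-C/\ell$ elsewhere. So (6) and (15) give $\liminf\ell\Lambda\ge\nu_H$.

**Step 3: upper bound.** Extended by zero, the ground state satisfies $\frac12\Delta u\ge-\nu_Hu$ in distributions. Shrink its support slightly by dilation, and mollify. This gives a smooth $u\ge0$, compactly supported in $\{U<1\}$, with
$$u(0)>0,\qquad \tfrac12\Delta u\ge-(\nu_H+\varepsilon)u,\qquad |\nabla u|^2\le Cu .$$
The last bound holds for any nonnegative function with bounded Hessian.

Put $\ell=(1-\varepsilon)\log N$ and $f=u(y/\sqrt\ell)\,e^U+\ell^{-2}$. For large $N$, $f$ is bounded below by a positive constant on the bounded set $\{V<0\}$. By (4),
$$\frac{(L+V)f}f\ge-\frac{\nu_H+\varepsilon}\ell-\frac C{\ell^2}+V1\{U>\ell\}, \tag{16}$$
and the last term is nonnegative.

We have $\sum_if(Y_i)\ge N\ell^{-2}$, $f\le Ce^\ell$ and $|\nabla f|^2\le C\ell e^\ell f$. So $\omega_*\le C\ell^2N^{-\varepsilon}$, and the first term of $D$ is at most $C\ell^3N^{-\varepsilon}$. Also
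$$R\le\omega_*\sum_i\omega_i|V_i-\bar V|\le\omega_*\Big(C\ell+|\bar V|+\sum_i\omega_iV_i1\{U_i>\ell\}\Big).$$
The last sum is absorbed by the last term of (16). Moreover $\mathbb E|\bar V|\le\operatorname{tr}H$, because $\bar V\ge-\frac12\operatorname{tr}H$ and $\mathbb E\bar V<0$. Thus (6) gives
$$\Lambda\le(\nu_H+\varepsilon)/\ell+O(\ell^{-2}).$$

Letting $\varepsilon\to0$ in Steps 2 and 3 proves the limit. For $H=I$ the domain is a ball of radius $\sqrt2$, so $\nu_H=j^2/4$. ∎
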